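\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{{\mathcal L}}

\begin{document}
\title{Which coordinates are improved by projecting onto the monotone extended second-order cone?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A point of the monotone extended second-order cone (MESOC) $x_1\ge\dots\ge x_p\ge\|u\|$, $u\in\R^q$, is observed with standard Gaussian noise, and the observation is projected onto the cone. For all $p$ and $q$ we determine the coordinates $x_i$ whose absolute error is always made stochastically smaller. This happens exactly when $q\le q_{p-i+1}$, where the critical dimension $q_m$ is given by a single random walk integral. We have $q_1=2$, $q_2=3$ and $q_m/m\to\lambda_*\approx2.04$, where $\PP(\chi_3^2>\lambda_*)=1/\sqrt\pi$. In particular, Kelly's theorem on isotonic regression extends to all the ordered coordinates of the MESOC if and only if $q\le2$. We also prove that projecting onto an arbitrary closed convex subset of $\R^3$ improves every linear functional, which is false in $\R^4$.
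\end{abstract}

\section{Introduction}
This paper studies what the projection onto the monotone extended second-order cone does to the individual coordinates of noisy data. Ferreira, Gao and N\'emeth \cite{FGN} introduced this cone, reduced the projection onto it to isotonic regression, and proposed to use it as a regression method. If the true vector lies in the cone, then projecting never increases the total squared error. Nevertheless, it may damage some coordinates, and we ask which ones.

The two cones from which the MESOC is built suggest opposite answers. For the monotone cone, Lee \cite{Lee81} proved that the mean squared error of every coordinate is reduced. Kelly \cite{Kelly} proved that even the absolute error is stochastically reduced, so that the usual confidence interval keeps its level when it is recentred at the projection. Hwang and Peddada \cite{HP} extended this to certain coordinates of other partial orders. On the other hand, a loss can occur in high dimension for circular cones, as shown by Fern\'andez, Rueda and Salvador \cite{FRS}, and also for the tree order \cite{Lee88,HP} and the orthant \cite{SC}. For linear functionals under one or two linear constraints see \cite{RS}, and for concentration probabilities under convex constraints see \cite{IM}.

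We find the exact balance between the two effects. The coordinate $x_i$ is improved if and only if $q\le q_{p-i+1}$, with $q_m$ defined in \eqref{eq:qm}. Hence, the damage is confined to the last ordered coordinates, and however long the chain is, it reaches at most $(1+o(1))q/\lambda_*\approx0.49q$ of them. The proof identifies a least favourable true vector and then shows that infinitesimally short intervals decide the question for intervals of all lengths. We further show that every closed convex set in $\R^3$, and so the three-dimensional Lorentz cone, improves all linear functionals. To our knowledge both results are new. We were not able to consult the full texts of \cite{FRS,IM}, and we claim no novelty for the negative statements about the Lorentz cone alone.

Section~\ref{sec:pre} collects the notation and the known results that we use. The critical dimension is defined and estimated in Section~\ref{sec:crit}, and Section~\ref{sec:len} contains the passage from short intervals to arbitrary ones. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:three} treats general convex sets, and the last section lists what remains open.

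\section{Preliminaries}\label{sec:pre}
Let $p,q$ be positive integers and let $P_C$ denote the metric projection onto a closed convex set $C$. The MESOC is
\[
\LL_{p,q}:=\{(x,u)\in\R^p\times\R^q:\ x_1\ge\dots\ge x_p\ge\|u\|\}.
\]
For $(z,w)\in\R^p\times\R^q$ with $w\ne0$, put $z_{p+1}:=\|w\|$. The nonincreasing isotonic regression of $(z_1,\dots,z_{p+1})$ is given by the min-max formula \cite[Chapter 1]{RWD}
\begin{equation}\label{eq:minmax}
\tilde x_i=\min_{1\le l\le i}\ \max_{i\le k\le p+1}\frac{z_l+\dots+z_k}{k-l+1},\qquad i=1,\dots,p+1.
\end{equation}
With $\alpha^+:=\max(\alpha,0)$, the reduction in \cite[Section 5]{FGN} says that $(\hat x,\hat u):=P_{\LL_{p,q}}(z,w)$ satisfies
\begin{equation}\label{eq:proj}
\hat x_i=\tilde x_i^+,\quad i=1,\dots,p,\qquad\qquad \hat u=\tilde x_{p+1}^+\,w/\|w\|.
\end{equation}
Indeed, among the vectors of a given norm the closest to $w$ is a nonnegative multiple of $w$, and $\tilde x^+$ is the projection of $(z,\|w\|)$ onto the monotone nonnegative cone \cite{NN}.

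Throughout, $(z,w)$ is Gaussian with identity covariance and mean $(x,u)\in\LL_{p,q}$, and $\xi:=z-x$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_m$ is the density of $N(0,m)$. The norm $\chi_\nu$ of a standard Gaussian vector of $\R^\nu$ has density $f_\nu$ and distribution function $F_\nu$. We set $\chi_0:=0$, $\bar\Phi:=1-\Phi$ and $\bar F_\nu:=1-F_\nu$. We say that the projection \emph{improves} $x_i$ if
\[
\PP(|\hat x_i-x_i|\le t)\ \ge\ \PP(|z_i-x_i|\le t)=F_1(t),\qquad\forall\,t>0,\quad\forall\,(x,u)\in\LL_{p,q},
\]
and similarly for the coordinates of $u$. Equivalently, the expected loss is not increased for any loss that is a nondecreasing function of the absolute error. Kelly's theorem \cite{Kelly} states that the isotonic regression of independent normal variables with ordered means and a common variance improves every coordinate in this sense.

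Under $\PP_s$, let $S_1,S_2,\dots$ be a random walk started at $0$ with independent $N(s,1)$ steps. On events determined by $S_1,\dots,S_k$ we have
\begin{equation}\label{eq:lr}
\frac{d\PP_s}{d\PP_0}=e^{sS_k-ks^2/2},\qquad\qquad\frac{d\PP_{-t}}{d\PP_t}=e^{-2tS_k}.
\end{equation}
Let $T:=\min\{k\ge1:S_k\le0\}$ and let $g_m$ be the density of $\PP_0(S_m\in dy,\,T>m)$. It vanishes for $y\le0$, and for $y>0$
\begin{equation}\label{eq:rec}
g_1(y)=\varphi(y),\qquad g_{m+1}(y)=\int_0^\infty g_m(r)\varphi(y-r)\,dr.
\end{equation}
Thus, $g_m\le\varphi_m$. Since convolution and restriction to a half-line preserve log-concavity, $g_m$ is log-concave. We will use the following classical facts.
\begin{enumerate}
\item[(a)] $\PP_0(T>m)=\binom{2m}{m}4^{-m}\sim(\pi m)^{-1/2}$, see \cite[Chapter XII]{Feller}. Under $\PP_0(\,\cdot\mid T>m)$ the law of $S_m/\sqrt m$ converges weakly to the law with density $ye^{-y^2/2}$, $y>0$, see \cite{Iglehart}.
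\item[(b)] The probability that all the components of a centred Gaussian vector are negative is nondecreasing in their correlations \cite{Slepian}.
\item[(c)] The function $\eta:=\varphi/\bar\Phi$ is convex and $\eta'<1$, see \cite{Sampford}. In particular, $\eta'\ge\eta'(0)=2/\pi$ on $[0,\infty)$.
\end{enumerate}

\section{The critical dimension}\label{sec:crit}
We now define the numbers which appear in the answer. For integers $m\ge1$, $q\ge2$ and for $t>0$, let
\begin{align*}
J(m,q)&:=\sqrt{2\pi}\int_0^\infty y\,F_{q-2}(y)\,g_m(y)\,dy,\\
G_{m,q}(t)&:=2e^{-mt^2/2}\int_0^\infty\sinh(ty)\,F_{q-2}(y)\,g_m(y)\,dy.
\end{align*}
Note that $G_{m,q}(t)/F_1(t)\to J(m,q)$ as $t\to0$, and that $G_{1,2}=F_1$. The \emph{critical dimension} is
\begin{equation}\label{eq:qm}
q_m:=\max\{q\ge2:\ J(m,q)\ge1\}.
\end{equation}

\begin{proposition}\label{pr:crit}
The critical dimension is well defined, and the following statements are true.
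\begin{enumerate}
\item[(i)] $G_{m,q}(t)$ and $J(m,q)$ are nondecreasing in $m$ and nonincreasing in $q$. Hence, $q_m$ is nondecreasing.
\item[(ii)] $q_1=2$, $q_2=3$, and $q_m\le m(m-1)$ for $m\ge3$.
\item[(iii)] $q_m/m\to\lambda_*$, where $\lambda_*$ is the solution of $\PP(\chi_3^2>\lambda_*)=1/\sqrt\pi$.
\end{enumerate}
\end{proposition}
\begin{proof}
In item (i), the monotonicity in $q$ is clear. By \eqref{eq:lr}, $G_{m,2}(t)=\PP_t(T>m)-\PP_{-t}(T>m)$, and
\[
G_{m+1,2}(t)-G_{m,2}(t)=\PP_{-t}(T=m+1)-\PP_t(T=m+1)\ge0,
\]
because $S_T\le0$. Next, $g_{m+1}/g_m$ is nondecreasing on $(0,\infty)$. For $m=1$ this ratio equals $\int_0^\infty\varphi(r)e^{yr-r^2/2}dr$. The claim follows by induction, since $g_{m+2}(y)/g_{m+1}(y)$ is the mean of $g_{m+1}/g_m$ under the density proportional to $g_m(r)e^{yr-r^2/2}$, which increases stochastically with $y$. Therefore, the probability density proportional to $\sinh(ty)g_m(y)$ increases stochastically with $m$. The quotient $G_{m,q}(t)/G_{m,2}(t)$ is the mean of $F_{q-2}$ under this density, so it is also nondecreasing in $m$. This proves the assertion for $G$, and letting $t\to0$ proves it for $J$. In particular, $J(m,2)\ge J(1,2)=1$.

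For item (ii), the inequality $g_m\le\varphi_m$ gives
\[
J(m,q)\le\sqrt m\ \E\,e^{-\chi_{q-2}^2/(2m)}=\sqrt m\,(1+1/m)^{-(q-2)/2}.
\]
Thus, the maximum in \eqref{eq:qm} exists and $(1+1/m)^{q_m-2}\le m$. This yields $q_1=2$ and $q_2\le3$. For $m\ge3$ and $n=m^2-m-1$ we have $(1+1/m)^n\ge m-1/m+\binom n2/m^2>m$, whence $q_m\le m(m-1)$. Since $g_2(y)=\varphi_2(y)\Phi(y/\sqrt2)$ and $y\varphi_2=-2\varphi_2'$, an integration by parts gives
\[
J(2,3)=\int_0^\infty\varphi(y)F_1(y)\,dy+\frac4{\sqrt3}\int_0^\infty\varphi(y)\Phi(y/\sqrt3)\,dy=\frac14+\frac4{3\sqrt3}>1.
\]
Here the last integral is the Gaussian measure of a plane sector of angle $2\pi/3$. Hence, $q_2=3$.

For item (iii), let $m\to\infty$ and $q/m\to\lambda\in(0,\infty)$, so that $\chi_{q-2}/\sqrt m\to\sqrt\lambda$ in probability. By Wald's identity and (a), $\E_0[S_m^2;T>m]\le\E_0\min(T,m)=O(\sqrt m)$. Thus, $S_m/\sqrt m$ is uniformly integrable under $\PP_0(\,\cdot\mid T>m)$, and (a) implies
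\[
J(m,q)\to\sqrt2\int_{\sqrt\lambda}^\infty y^2e^{-y^2/2}\,dy=\sqrt\pi\ \PP(\chi_3^2>\lambda).
\]
The limit is larger than $1$ for $\lambda<\lambda_*$ and smaller than $1$ for $\lambda>\lambda_*$. The monotonicity in $q$ completes the proof.
\end{proof}

\section{From short intervals to arbitrary intervals}\label{sec:len}
The condition $q\le q_m$ compares $G_{m,q}$ and $F_1$ only at $t=0$. Our goal here is to show that it compares them everywhere. For $m\ge2$ and $y>0$ put
\[
M:=\sqrt{m(m-1)},\qquad\kappa(y):=\frac{g_m(y)}{\varphi_m(y)}=\PP_0(T>m\mid S_m=y),\qquad\varepsilon(y):=\kappa(y)-F_1(y/M).
\]
We begin by showing that $\varepsilon$ does not decay too fast.

\begin{lemma}\label{le:bridge}
For $y>0$ we have $\varepsilon(y)>0$ and $y\varepsilon'(y)/\varepsilon(y)\ge-1-2y^2/M^2$.
\end{lemma}
\begin{proof}
Let $\sigma_k:=m^2/k-m$, so that $M^2=\sigma_1>\dots>\sigma_m=0$. Under $\PP_0$ the variables $S_m-(m/k)S_k$ are independent of $S_m$ and have covariances $\min(\sigma_j,\sigma_k)$. Hence, for a standard Brownian motion $B$,
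\[
\kappa(y)=\PP\big(B(\sigma_k)<y,\ k=1,\dots,m-1\big).
\]
For $\sigma\ge0$ let $\gamma(\sigma)$ be the probability that $B(\sigma_k-\sigma)<0$ for all $k$ with $\sigma_k>\sigma$. Thus, $\gamma=1$ on $[M^2,\infty)$. The first time at which $B$ reaches $y$ has the law of $y^2/\chi_1^2$. With $a:=y/M$, the strong Markov property gives $\kappa(y)=\E\gamma(y^2/\chi_1^2)$, that is,
\begin{equation}\label{eq:eps}
\varepsilon(y)=2\int_a^\infty\gamma(y^2/s^2)\varphi(s)\,ds=2y\int_{1/M}^\infty\gamma(r^{-2})\varphi(yr)\,dr.
\end{equation}

We claim that
\begin{equation}\label{eq:gamma}
\frac1{2k}\le\gamma(\sigma)\le\frac1{k+1},\qquad\sigma_{k+1}\le\sigma<\sigma_k,\quad k=1,\dots,m-1.
\end{equation}
For $j<l\le k$, the correlation of $B(\sigma_j-\sigma)$ and $B(\sigma_l-\sigma)$ is $\sqrt{(\sigma_l-\sigma)/(\sigma_j-\sigma)}$, which decreases with $\sigma$. By (b), $\gamma$ is nonincreasing on $[\sigma_{k+1},\sigma_k)$. The numbers $\sigma_j-\sigma_{k+1}$ are proportional to $1/j-1/(k+1)$. Hence, by the covariance computation above with $k+1$ in place of $m$,
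\[
\gamma(\sigma_{k+1})=\PP_0\Big(\frac{S_j}j>\frac{S_{k+1}}{k+1},\ j=1,\dots,k\Big)=\frac1{k+1},
\]
because almost surely exactly one cyclic shift of the $k+1$ steps has this property. As $\sigma\uparrow\sigma_k$, the correlations of $B(\sigma_k-\sigma)$ with the other variables tend to $0$, so $\gamma(\sigma)\to\gamma(\sigma_k)/2=1/(2k)$. This proves \eqref{eq:gamma}. In particular, $\varepsilon>0$, and $\gamma(\sigma')\le2\gamma(\sigma)$ whenever $\sigma'\le\sigma<M^2$.

Put $b:=\sqrt{2+2a^2}$ and $\gamma_0:=\inf_{a<s\le b}\gamma(y^2/s^2)$. Then $\gamma(y^2/s^2)\le2\gamma_0$ for $s>b$. Differentiating the last expression in \eqref{eq:eps}, we obtain
\[
y\varepsilon'(y)+(1+2a^2)\varepsilon(y)=2\int_a^\infty(b^2-s^2)\gamma(y^2/s^2)\varphi(s)\,ds\ge2\gamma_0(I_1-I_2),
\]
where $I_1:=\int_a^\infty(b^2-s^2)\varphi(s)ds$ and $I_2:=\int_b^\infty(s^2-b^2)\varphi(s)ds$. Since $(s+a)^2\le2s^2+2a^2$,
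\[
I_1=(1+2a^2)\bar\Phi(a)-a\varphi(a)\ge(1+a^2)\bar\Phi(a)-a\varphi(a)=\int_0^\infty s^2\varphi(s+a)\,ds\ge\frac{\sqrt\pi}4\varphi(0)e^{-a^2}.
\]
On the other hand, the standard bound $\bar\Phi(b)\ge b\varphi(b)/(1+b^2)$ gives
\[
I_2=b\varphi(b)-(b^2-1)\bar\Phi(b)\le\frac{2b}{1+b^2}\varphi(b)\le\varphi(b)=e^{-1}\varphi(0)e^{-a^2}.
\]
As $\sqrt\pi/4>e^{-1}$, we conclude that $I_1\ge I_2$.
\end{proof}

\begin{proposition}\label{pr:allt}
If $2\le q\le q_m$, then $G_{m,q}(t)\ge F_1(t)$ for all $t>0$.
\end{proposition}
\begin{proof}
By Proposition~\ref{pr:crit} and $G_{1,2}=F_1$, it suffices to treat the case $(m,q)=(2,3)$ and the case $4\le q\le q_m$. In the latter, $m\ge3$ and $q\le M^2$. Since $\PP_0(S_1>0\mid S_m=y)=\Phi(y/M)$, formula \eqref{eq:lr} gives
\[
F_1(t)=\PP_t(S_1>0)-\PP_{-t}(S_1>0)=2e^{-mt^2/2}\int_0^\infty\sinh(ty)F_1(y/M)\varphi_m(y)\,dy.
\]
Hence, with $\nu:=q-2$ and $\Delta(y):=\kappa(y)F_\nu(y)-F_1(y/M)$,
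\[
G_{m,q}(t)-F_1(t)=2e^{-mt^2/2}\int_0^\infty\sinh(ty)\Delta(y)\varphi_m(y)\,dy.
\]
Letting $t\to0$, we see that $J(m,q)\ge1$ means $\int_0^\infty y\Delta\varphi_m\,dy\ge0$. We will show that $\Delta$ changes sign at most once, and only from negative to positive. This is enough. If there is no change of sign, then $\Delta\ge0$. If the change occurs at $y_0$, then, as $\sinh(ty)/y$ increases with $y$,
\[
\int_0^\infty\sinh(ty)\Delta\varphi_m\,dy\ge\frac{\sinh(ty_0)}{y_0}\int_0^\infty y\Delta\varphi_m\,dy\ge0.
\]

First let $(m,q)=(2,3)$. Then $\Delta(y)=\bar\Phi(y/\sqrt2)-2\bar\Phi(y)\Phi(y/\sqrt2)$ has the sign of
\[
\log\bar\Phi(y/\sqrt2)-\log\big(2\bar\Phi(y)\big)-\log\Phi(y/\sqrt2).
\]
This function vanishes at $0$. By (c) and the log-concavity of $\Phi$, its second derivative is at least $\eta'(y)-\eta'(y/\sqrt2)/2\ge2/\pi-1/2>0$. So it is convex and has the required sign pattern.

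Now let $4\le q\le M^2$. Then $\Delta=\varepsilon F_\nu-F_1(\cdot/M)\bar F_\nu$ has the sign of $\rho-1$, where
\[
\rho(y):=\frac{\varepsilon(y)}{F_1(y/M)}\cdot\frac{F_\nu(y)}{\bar F_\nu(y)}.
\]
From $(yf_\nu)'=(\nu-y^2)f_\nu$ we get
\[
\frac{yf_\nu(y)}{F_\nu(y)\bar F_\nu(y)}=\E[\chi_\nu^2\mid\chi_\nu>y]-\E[\chi_\nu^2\mid\chi_\nu<y]\ge(y^2+2)-\frac{\nu y^2}{\nu+2}=2+\frac{2y^2}q.
\]
For the inequality, recall that the density of $\chi_\nu^2$ is proportional to $r^{\nu/2-1}e^{-r/2}$. Deleting the nondecreasing factor $r^{\nu/2-1}$ can only lower the first mean, and deleting the decreasing factor $e^{-r/2}$ can only raise the second. Using also Lemma~\ref{le:bridge} and $af_1(a)\le F_1(a)$ for $a>0$, we obtain
\[
\frac{y\rho'(y)}{\rho(y)}\ge\Big(-1-\frac{2y^2}{M^2}\Big)-1+\Big(2+\frac{2y^2}q\Big)\ge0.
\]
Therefore, $\rho$ is nondecreasing, which gives the required sign pattern.
\end{proof}

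The last lemma of this section explains why $q-2$, rather than $q$, appears in $J$ and $G$.

\begin{lemma}\label{le:two}
For $q\ge2$ and $y,t>0$ we have $e^{ty}F_q(y+t)-e^{-ty}F_q(y-t)\ge2\sinh(ty)F_{q-2}(y)$.
\end{lemma}
\begin{proof}
For $q=2$ we have $F_2(r)=1-e^{-r^2/2}$, $r\ge0$. So equality holds if $F_2(y-t)$ is replaced by $F_2(|y-t|)$, which is not smaller. Let $q\ge3$. Then $F_q(r)=\int_0^r(1-e^{(b^2-r^2)/2})f_{q-2}(b)\,db$ for $r\ge0$. With $Q(b):=e^{(b^2-y^2-t^2)/2}$, the difference of the two sides equals
\[
\int_y^{y+t}\big(e^{ty}-Q(b)\big)f_{q-2}(b)\,db+\int_{(y-t)^+}^y\big(e^{-ty}-Q(b)\big)f_{q-2}(b)\,db.
\]
After the substitutions $b=y\pm s$, this is a positive multiple of
\[
\int_0^t\Big[(y+s)^{q-3}\alpha_+(s)+\mathbf 1_{\{s<y\}}(y-s)^{q-3}\alpha_-(s)\Big]ds,\qquad\alpha_\pm(s):=e^{\pm y(t-s)-s^2/2}-e^{-t^2/2}.
\]
The integrand is nonnegative, because $\alpha_+\ge0$, $\alpha_++\alpha_-\ge0$, and the coefficient of $\alpha_-$ lies between $0$ and that of $\alpha_+$.
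\end{proof}

\section{Coordinates improved by the projection onto the MESOC}\label{sec:main}
We will compare the probabilities that the projection carries an error across the levels $t$ and $-t$. Two lemmas are needed, one for each direction of crossing. For $c_1,\dots,c_n\ge0$ define the event
\[
H(c_1,\dots,c_n):=\{S_1>0,\ \text{and } S_k<-c_k\text{ for some }k\le n\}.
\]

\begin{lemma}\label{le:walk}
If $H=H(c_1,\dots,c_n)$ and $t>0$, then $\PP_t(H)\le\PP_{-t}(H)$.
\end{lemma}
\begin{proof}
Split $H$ according to the first $k$ with $S_k<-c_k$. On the $k$-th piece the second likelihood ratio in \eqref{eq:lr} is at least $1$.
\end{proof}

\begin{lemma}\label{le:end}
Let $1\le q\le q_m$, let $w\sim N(u,I_q)$ be independent of the walk, and let $d\ge\|u\|$ and $H=H(c_1,\dots,c_m)$. Put
\[
D_s:=H\cup\{S_1>0,\ S_m<\|w\|-d-s\}.
\]
Then $\PP_t(D_t)\le\PP_{-t}(D_{-t})$ for all $t>0$.
\end{lemma}
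\begin{proof}
Let $N(r)$ be the value of $\PP_{-t}(D_{-t})-\PP_t(D_t)$ when $\|w\|-d$ is replaced by the constant $r$. We have to show that $\E N(\|w\|-d)\ge0$. Let $H_0$ and $N_0$ denote $H$ and $N$ in the case $c_1=\dots=c_m=0$.

If $r\le t$, then $D_t$ is the event $H$ with $c_m$ replaced by $\min(c_m,t-r)$, and $D_t\subseteq D_{-t}$. Hence, Lemma~\ref{le:walk} gives $N(r)\ge0$, and likewise $N_0(r)\ge0$. If $r\ge0$, then $H\subseteq H_0$ and \eqref{eq:lr} give
\[
N_0(r)-N(r)=\PP_{-t}(H_0\setminus H,\ S_m\ge r+t)-\PP_t(H_0\setminus H,\ S_m\ge r-t)\le0.
\]
Put $\bar q:=\max(q,2)\le q_m$ and write the density of $\|w\|-d$ on $(0,\infty)$ as $\ell(r)f_{\bar q}(r)$. We have shown that
\begin{equation}\label{eq:EN}
\E N(\|w\|-d)\ge\int_0^\infty N_0(r)\ell(r)f_{\bar q}(r)\,dr.
\end{equation}
The density of $\|w\|$ at $y$ is proportional to $y^{q-1}e^{-y^2/2}\int_{\|\omega\|=1}e^{y\langle u,\omega\rangle}d\omega$. Therefore, $\ell$ is nonincreasing:
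\[
(\log\ell)'(r)\le\frac{q-1}{r+d}-\frac{\bar q-1}r-d+\|u\|\le0.
\]

By taking complements in $\{S_1>0\}$ we find
\begin{equation}\label{eq:N0}
N_0(r)=e^{-mt^2/2}\Big(\int_{r-t}^\infty e^{ty}g_m(y)\,dy-\int_{r+t}^\infty e^{-ty}g_m(y)\,dy\Big)-F_1(t).
\end{equation}
For $r>t$, the derivative $N_0'(r)$ has the sign of $e^{-2tr}g_m(r+t)/g_m(r-t)-1$, which decreases with $r$ because $g_m$ is log-concave. Moreover, $N_0\ge0$ on $[0,t]$ and $N_0(r)\to-F_1(t)$ as $r\to\infty$. Thus, there is $r_0>0$ such that $N_0\ge0$ on $[0,r_0]$ and $N_0\le0$ on $[r_0,\infty)$. Consequently, the right hand side of \eqref{eq:EN} is at least $\ell(r_0)\int_0^\infty N_0f_{\bar q}\,dr$. Finally, \eqref{eq:N0}, Lemma~\ref{le:two} and Proposition~\ref{pr:allt} yield
\begin{align*}
\int_0^\infty N_0f_{\bar q}\,dr&=e^{-mt^2/2}\int_0^\infty\big[e^{ty}F_{\bar q}(y+t)-e^{-ty}F_{\bar q}(y-t)\big]g_m(y)\,dy-F_1(t)\\
&\ge G_{m,\bar q}(t)-F_1(t)\ge0.\qedhere
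\end{align*}
\end{proof}

We are ready for the main result.

\begin{theorem}\label{th:main}
Let $p,q\ge1$ and $1\le i\le p$. The projection onto $\LL_{p,q}$ improves $x_i$ if and only if
\[
q\le q_{p-i+1}.
\]
In particular, it improves all of $x_1,\dots,x_p$ if and only if $q\le2$.
\end{theorem}
\begin{proof}
Put $m:=p-i+1$ and $h:=\tilde x_i-x_i$. With empty sums equal to $0$, define
\[
U(s):=\max_{1\le l\le i}\sum_{j=l}^{i-1}(x_i+s-z_j),\qquad L(s):=\max_{i\le k\le p+1}\sum_{j=i+1}^k(z_j-x_i-s).
\]
Both functions are nonnegative, $U$ is nondecreasing and $L$ is nonincreasing. Also, $U$, $L$ and $\xi_i$ are independent. By \eqref{eq:minmax},
\begin{equation}\label{eq:sign}
h-s\quad\text{has the same sign as}\quad\xi_i-s+L(s)-U(s).
\end{equation}
In particular, $\PP(h=s)=0$ for every $s$.

Assume first that $q\le q_m$. Since $x_i\ge0$, formula \eqref{eq:proj} gives $|\hat x_i-x_i|\le|h|$. Let $\Psi^\uparrow(s):=\PP(\xi_i<s<h)$ and $\Psi^\downarrow(s):=\PP(h<s<\xi_i)$. Then $\PP(h>s)-\PP(\xi_i>s)=\Psi^\uparrow(s)-\Psi^\downarrow(s)$, and so
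\[
\PP(|h|\le t)-F_1(t)=\big[\Psi^\downarrow(t)-\Psi^\downarrow(-t)\big]+\big[\Psi^\uparrow(-t)-\Psi^\uparrow(t)\big].
\]
We show that both brackets are nonnegative.

Consider the walk $S_k=\sum_{j=i-k+1}^i(\xi_j-s)$, $k\le i$, which has drift $-s$. By \eqref{eq:sign}, the event $\{h<s<\xi_i\}$ is $H(c_1,\dots,c_i)$ with
\[
c_k=L(s)+\sum_{j=i-k+1}^i(x_j-x_i)\ge0.
\]
For $s=-t$ we enlarge this event by replacing $L(-t)$ with $L(t)$. Conditioning on $z_{i+1},\dots,z_{p+1}$ and applying Lemma~\ref{le:walk}, we obtain $\Psi^\downarrow(-t)\le\Psi^\downarrow(t)$.

Next, consider the walk $S_k=\sum_{j=i}^{i+k-1}(s-\xi_j)$, $k\le m$, which has drift $s$. By \eqref{eq:sign}, the event $\{\xi_i<s<h\}$ is the event $D_s$ of Lemma~\ref{le:end} with
\[
c_k=U(s)+\sum_{j=i}^{i+k-1}(x_i-x_j)\ge0,\qquad d=x_i+c_m\ge\|u\|.
\]
For $s=t$ we enlarge this event by replacing $U(t)$ with $U(-t)$. Conditioning on $z_1,\dots,z_{i-1}$ and applying Lemma~\ref{le:end}, we obtain $\Psi^\uparrow(t)\le\Psi^\uparrow(-t)$. Hence, $x_i$ is improved.

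Conversely, assume that $q>q_m$, so that $q\ge3$ and $J(m,q)<1$. Take $u=0$ and $x_i=\dots=x_p=2t$, and let $x_1=\dots=x_{i-1}\to\infty$. Then $|\hat x_i-x_i|\le t$ is equivalent to $|h|\le t$, and $\PP(U(t)=U(-t)=0)\to1$. By \eqref{eq:sign}, for $s=\pm t$ and $\chi_q$ independent of the walk,
\[
\PP(h\le s)\to\PP_s(T>m,\ S_m\ge\chi_q-2t-s).
\]
Therefore, $\PP(|\hat x_i-x_i|\le t)$ tends to
\[
e^{-mt^2/2}\int_0^\infty\big[e^{ty}F_q(y+3t)-e^{-ty}F_q(y+t)\big]g_m(y)\,dy=2t\int_0^\infty\big(yF_q(y)+f_q(y)\big)g_m(y)\,dy+o(t),
\]
where $o(t)$ refers to $t\to0$. Since $(f_q/y)'=f_{q-2}-f_q$, we have $yF_q+f_q=yF_{q-2}$. So the last expression equals $(J(m,q)+o(1))F_1(t)$, which is smaller than $F_1(t)$ for small $t$. Thus, $x_i$ is not improved.

The final assertion follows from $q_m\ge q_1=2$.
\end{proof}

\begin{remark}
Let $n_q$ be the number of indices $m$ with $q_m<q$. The ordered coordinates which are not improved are exactly the last $\min(p,n_q)$ ones. By Proposition~\ref{pr:crit}, $n_1=n_2=0$, $n_3=1$ and $n_q\sim q/\lambda_*$ as $q\to\infty$.
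\end{remark}

For the coordinates of $u$, a long chain is harmful as soon as the cone is not polyhedral.

\begin{proposition}\label{pr:u}
If $q=1$, then the projection improves $u$ for every $p$. If $q\ge2$, then it does not improve $u_1$ when $p$ is sufficiently large.
\end{proposition}
\begin{proof}
Let $\psi_p(r):=\min_{0\le k\le p}(r+z_p+\dots+z_{p-k+1})/(k+1)\le r$. By \eqref{eq:minmax} and \eqref{eq:proj}, $\hat u=\psi_p(\|w\|)^+w/\|w\|$.

Let $q=1$. By symmetry we may assume $u\ge0$. If $w>0$, then $\hat u=\psi_p(w)^+$. If $w<0$, then $\psi_p(w)\le w\le\hat u\le0$. In both cases $|\hat u-u|\le|\psi_p(w)-u|$. But $\psi_p(w)$ is the last coordinate of the isotonic regression of $(z,w)$, whose mean is ordered. Hence, Kelly's theorem applies.

Let $q\ge2$, $x=(1,\dots,1)$, $u=(1,0,\dots,0)$ and $0<t<1$. Realise $z_p,z_{p-1},\dots$ for all $p$ as the initial terms of one sequence of independent $N(1,1)$ variables. Then $\psi_p(\|w\|)$ decreases to a limit $\psi$, and $\psi\le1$ by the law of large numbers. Hence,
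\begin{equation}\label{eq:u}
\limsup_{p\to\infty}\PP(|\hat u_1-1|\le t)\le\PP\big(\psi\ge1-t,\ w_1\ge(1-t)\|w\|\big).
\end{equation}
If $\psi\ge1-t$, then the walk with steps $z_j-1+t$, which has drift $t$, never falls below $-\|w\|$. For $y>0$ let $\tau$ be the first $k$ with $S_k<-y$. Under $\PP_{-t}$ it is finite. A normal law has decreasing mean residual life, so the mean overshoot is at most $\E_{-t}[-S_1\mid S_1<0]\le2$. By \eqref{eq:lr},
\[
\PP_t(\tau=\infty)=1-\E_{-t}e^{2tS_\tau}\le-2t\,\E_{-t}S_\tau\le2t(y+2).
\]
Thus, the right hand side of \eqref{eq:u} is at most $2t\,\E[\|w\|+2;\ w_1\ge(1-t)\|w\|]$. For $q\ge2$ this is $o(t)$ as $t\to0$, so it is smaller than $F_1(t)$ for small $t$.
\end{proof}

\section{An extension to arbitrary convex sets in dimension three}\label{sec:three}
For $p=1$, Theorem~\ref{th:main} says that the axial coordinate of the Lorentz cone in $\R^n$ is improved exactly when $n\le3$. We now show that in $\R^3$ neither the shape of the set, nor the direction, nor the normality of the noise matters.

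\begin{theorem}\label{th:three}
Let $n\ge3$, let $C\subseteq\R^n$ be closed and convex, let $\theta\in C$, and let $c$ be a unit vector. If the law of the random vector $\zeta\in\R^n$ is invariant under orthogonal maps, then for all $t>0$
\[
\PP\big(|\langle c,P_C(\theta+\zeta)-\theta\rangle|\le t\big)\ge\PP\big(\langle c,\zeta\rangle+\|\zeta\|\le2t\big).
\]
For $n=3$ the right hand side equals $\PP(|\langle c,\zeta\rangle|\le t)$.
\end{theorem}
\begin{proof}
We may assume that $\theta=0$, $c=(1,0,\dots,0)$ and, by conditioning, that $\|\zeta\|=\varrho$ is constant. Since $\|P_C(\zeta)\|\le\varrho$, we may also assume $\varrho>t$. Condition further on the direction $\omega$ of $(\zeta_2,\dots,\zeta_n)$. Then $\zeta=y(a):=(a,\sqrt{\varrho^2-a^2}\,\omega)$, where $a\in[-\varrho,\varrho]$ has density proportional to $(\varrho^2-a^2)^{(n-3)/2}$. Among the subintervals of length $2t$, the interval $[-\varrho,2t-\varrho]$ has the least probability, and for $n=3$ they all have the same probability. Let $h(a)$ be the first coordinate of $P_C(y(a))$. It suffices to find an interval of length $2t$ on which $|h|\le t$.

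We use the inequality
\begin{equation}\label{eq:vi}
\langle y-P_C(y),P_C(y)-y'\rangle\ge0,\qquad\forall\,y'\in C.
\end{equation}
With $y'=0$ it gives $\|2P_C(y)-y\|\le\|y\|$, so $|2h(a)-a|\le\varrho$. Hence, if $h\ge-t$ everywhere, we can take the interval $[-\varrho,2t-\varrho]$. If $h\le t$ everywhere, we can take $[\varrho-2t,\varrho]$. Otherwise, by continuity, there are $a,a'$ with $h(a)=t$, $h(a')=-t$ and $|h|\le t$ between them. Suppose, for a contradiction, that $|a-a'|<2t$. Reflecting the first coordinate and interchanging the two points if necessary, we may assume $a+a'\le0$. Write
\[
y(a)=(a,R\omega),\quad P_C(y(a))=(t,v),\qquad y(a')=(a',R'\omega),\quad P_C(y(a'))=(-t,v'),
\]
and put $\mu:=t-a$, $\mu':=-t-a'$, $b:=R\omega-v$ and $b':=R'\omega-v'$. Then $\mu>\mu'$ and $\mu+\mu'=|a+a'|$. Thus, $\mu>0$ and
\begin{equation}\label{eq:RR}
|R^2-R'^2|=|a-a'|\,|a+a'|<4t\mu.
\end{equation}
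Three applications of \eqref{eq:vi} give
\[
\langle b,v\rangle\ge t\mu,\qquad\langle b,v-v'\rangle\ge2t\mu,\qquad\langle b',v-v'\rangle\le2t\mu'.
\]
In particular, $b\ne0$. Let $\delta:=2t\mu/\|b\|$. The first inequality yields $R\|b\|\ge\langle b,b+v\rangle\ge\|b\|^2+t\mu$, that is, $2R-\delta\ge2\|b\|$. The second yields $\|v-v'\|\ge\delta$. Subtracting the third from the second gives $(R-R')\langle\omega,v-v'\rangle\ge\|v-v'\|^2$, whence $|R-R'|\ge\delta$. So either $0\le R'\le R-\delta$ or $R'\ge R+\delta$. In both cases
\[
|R^2-R'^2|\ge\delta(2R-\delta)\ge2\delta\|b\|=4t\mu,
\]
contrary to \eqref{eq:RR}.
\end{proof}

\begin{remark}
For standard Gaussian noise, Theorem~\ref{th:three} bounds the mean squared error in any unit direction by $\E(\zeta_1+\|\zeta\|)^2/4=(n+1)/4$. The Lorentz cone $\LL_{1,n-1}$ comes within $1/4$ of this bound. Indeed, $\hat x_1=\max\{0,z_1,(z_1+\|w\|)/2\}$, and at the vertex
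\[
\E\hat x_1^2=\frac n4+\frac12\,\E\big[z_1^2-\|w\|^2;\ z_1>\|w\|\big]>\frac n4.
\]
In particular, in $\R^4$ even the mean squared error can increase.
\end{remark}

\section{Final remarks}
We have determined the ordered coordinates that MESOC regression improves, for every $p$ and $q$. The criterion can be evaluated by the one-dimensional recursion \eqref{eq:rec}. Since the MESOC is a cone, the results hold for any common noise variance. By conditioning, the positive results also apply to Student intervals based on an independent estimate of that variance. The spatial models outlined in \cite{FGN} correspond to $q=2$ and $q=3$. In the plane, the usual interval for each ordered coordinate may be recentred at the projection without losing its level. In space, this is guaranteed for every ordered coordinate except the last.

Three questions remain open. We do not know the smallest $p$ for which the failure in Proposition~\ref{pr:u} occurs. We have not determined the critical dimensions for the mean squared error alone when $m\ge2$; they are at least $q_m$. Finally, we do not know whether, for $n=3$, the slab in Theorem~\ref{th:three} can be replaced by an arbitrary centrally symmetric convex set.

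\end{document}
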